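# The Price of Conditioning: Sharp Offline–Online Limits for Posterior Sampling in Linear Inverse Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

A posterior sampler built on a learned prior can consult the forward operator during sampling. It can also absorb the operator in task-dependent training, as the unconditional representation of the conditional score (UCoS) of Schneider et al. does. We ask whether a cheap compromise exists.

We study all methods in which one module holds the prior, another holds the operator, and both compute without restriction. For operators and priors in generic position in dimension $n$, we prove that beyond an explicit amount of information, every $n$ bits exchanged yield only a bounded number of nats. For priors on random atoms this gives a sharp threshold. If the entropy of the prior is below half the effective dimension of the problem, one adjoint evaluation suffices. If both the entropy and the information in the data exceed this level, the cost is at least a constant times $n$ times the excess.

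We deduce that the worst-case trade-off between task-dependent memory and online evaluations is additive: storing some rows of the operator and reading the others online is optimal up to a constant. The lower bounds are unconditional, and the main one holds for nonlinear and non-Gaussian likelihoods.

## 1 Introduction

In a Bayesian inverse problem, a prior distribution is combined with a measurement model to give a posterior distribution of the unknown (Stuart, 2010). The two ingredients increasingly come from different places. The prior is a generative model fitted to examples, often a score-based diffusion model, while the measurement model is a numerical solver.

Samplers combine them in two ways. Guidance and particle methods keep a pretrained prior and pass vectors between it and the solver at every step (Chung et al., 2023; Cardoso et al., 2024). Amortized methods train a new network for each operator (Baldassari et al., 2023). Among the latter, UCoS (Schneider et al., 2025) represents the conditional score exactly and needs just one adjoint evaluation per measurement.

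Schneider et al. present their work as an answer to the problem of balancing offline and online cost, and they name retraining as its drawback. The survey of Duong (2026) organizes the field around the same balance. This leaves the question of what the best balance is. Could a small task-dependent network and a few solver calls do the work of either extreme? Could retraining be avoided by giving the solver more powerful operations, such as exact regularized inverses or a learned surrogate of its own?

We show that for generic operators the answer to both questions is no in the worst case, and we locate the point at which the difficulty begins. Two classical quantities govern the result: the *effective dimension* $d$ and the *information content* $I$ of the measurement. Rodgers (2000) calls the former the degrees of freedom for signal. The data hold $I$ nats about the unknown. One adjoint evaluation makes $d/2$ of them usable. For priors on random atoms, each further nat costs order $n$ bits of communication between operator and prior, whatever the algorithm.

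### 1.1 Related work

Gupta et al. (2024) prove that posterior sampling with a diffusion prior is intractable under a cryptographic assumption. Bruna and Han (2024) give related evidence through Ising models. These results concern running time. Ours concern the transfer of information and need no complexity assumption.

The unconditional lower bounds we know of in this area fix the way an algorithm accesses its input. Xun and Price (2026) count score queries, and Dereziński et al. (2026) count matrix–vector products for linear systems. Celentano et al. (2020) and Montanari and Wu (2022) show that approximate message passing is optimal among Lipschitz first-order methods with a bounded number of iterations and nonlinearities independent of the matrix. Pan et al. (2026) study memory against computation when stored solutions warm-start projected gradient descent. We allow arbitrary computation with the prior, arbitrary computation with the operator, and any number of rounds.

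For white noise, the level $d/2$ is the known threshold of particular iterative decoders for sparse superposition codes with equal powers (Joseph and Barron, 2014; Barbier and Krzakala, 2017). Achieving it is thus not new. The contribution here is the converse for all methods of low cost.

The proofs borrow several ideas.

- Extracting nearly independent vectors from a large set is used by Chakrabarti and Regev (2012). Dagan et al. (2019) prove related quadratic bounds for linear problems.
- Stopping a computation just before it becomes informative appears in Raz (2017) and, through truncated likelihoods, in Simchowitz et al. (2018).
- The quantity (3) below is a form of maximal leakage (Issa et al., 2020).
- Theorem 4.2 uses the standard reduction from preprocessing to many independent instances; see Chung et al. (2020).

### 1.2 Main contribution

The central result is an exchange rate between communication and usable information.

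- Theorem 3.1 bounds the success probability of every method, for every prior in generic position and every likelihood of the form $p(y\mid Ax)$.
- Theorem 3.4 gives the sharp threshold $d/2$ for posterior sampling and bounds the cost on both sides of it.
- Theorem 4.1 determines the worst-case trade-off between task-dependent memory and online evaluations up to a constant.
- Theorem 4.2 gives a weaker trade-off for every fixed prior on the unit sphere. It implies that a UCoS network may need a number of bits proportional to the number of entries of the operator, even when the unconditional score is explicit.

## 2 Background

### 2.1 Bayesian inverse problems and the conditional score

Let $\mathbb R^n$ be a discretization of the space of unknowns, and consider
$$Y=AX+\varepsilon,\qquad X\sim\mu,\qquad \varepsilon\sim\mathcal N(0,\Gamma),\tag{1}$$
with $A\in\mathbb R^{m\times n}$ and $\Gamma$ positive definite. We write $\mu^y$ for the posterior and $\|z\|_\Gamma^2=\langle z,\Gamma^{-1}z\rangle$.

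For the Ornstein–Uhlenbeck diffusion with covariance $\mathcal C$, Schneider et al. (2025) show that the conditional score has the form
$$s(x,t;\mu^y)=a_t\big(R(\mathcal CA^*\Gamma^{-1}y+a_tx,\,t)-e^{t/2}x\big),\qquad a_t=(e^{t/2}-e^{-t/2})^{-1}.$$
The map $R$ is independent of $y$, but it depends jointly on $A$ and $\mu$. We study the cost of this joint dependence.

### 2.2 Operators and priors in generic position

Throughout, $A$ has independent $\mathcal N(0,1)$ entries, and $\lambda_1,\dots,\lambda_m$ are the eigenvalues of $\Gamma^{-1}$. For $n\gg m$, the operator $n^{-1/2}\Gamma^{-1/2}A$ has singular values close to $\sqrt{\lambda_j}$ and uniformly distributed right singular vectors. The $\lambda_j$ are arbitrary, so every degree of ill-posedness is allowed. Set
$$d=\sum_{j}\frac{\lambda_j}{1+\lambda_j},\qquad I=\frac12\sum_j\log(1+\lambda_j).$$
Then $d\le2I$. As the noise vanishes, $d\to m$ and $I\to\infty$.

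Let $\nu$ be any probability measure on the unit sphere of a latent space $\mathbb R^p$. Let $B\in\mathbb R^{n\times p}$ have independent $\mathcal N(0,1/n)$ entries, independent of $A$. The prior $\mu_B$ is the image of $\nu$ under $B$. Thus $\nu$ fixes the structure of the prior, for example sparsity, and $B$ places it in generic position. Averaged over $B$, the unknown has law $\mathcal N(0,\mathrm{Id}/n)$. We measure the spread of $\nu$ by
$$\nu^*(t)=\sup_{z}\ \nu\{\xi:\|\xi-z\|\le t\}.$$

### 2.3 Two cost models

**Definition 2.1.** A *split method of cost $L$* consists of an operator module that knows $(A,Y)$ and a prior module that knows $(B,Y)$. Both know $\nu$, the noise model and a shared random seed. They run a two-party communication protocol of at most $L$ bits, with arbitrary measurable computations. One of them then outputs $\widehat X\in\mathbb R^n$.

A method that passes $N$ vectors of $b$-bit numbers between a denoiser and a solver has cost $O(Nbn)$ when $m\le n$. Operations within a module are free, including a full singular value decomposition or exact integration against the prior. Matrix-free training is also covered, with its operator evaluations counted in $L$.

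**Definition 2.2.** A *trained method with memory $S$ and $T$ evaluations* has two phases. The offline phase sees the operator and the prior in full and stores $S$ bits. The online phase knows the prior, these bits and the data. It makes at most $T$ adaptive evaluations of $A$ or $A^*$. Computation is unrestricted in both phases. The method has *word size $b$* if arguments and results of evaluations use $b$ bits per entry, in formats of its choice.

A pretrained unconditional network is therefore free. Only task-dependent bits count. UCoS is a trained method with $T=1$.

In both models, let $\widehat\mu$ be the law of $\widehat X$ given the operator, the prior and the data. The *error* of a method is the expected total variation distance between $\widehat\mu$ and the posterior. Lower bounds for this average also hold in the worst case.

## 3 The information available to a split method

### 3.1 Linear and quadratic parts of the likelihood

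We first explain where $d/2$ comes from. Let $\ell(z,y)$ be the density of $\mathcal N(z,\Gamma)$ with respect to $q=\mathcal N(0,\mathrm{Id}+\Gamma)$, and put $\psi=(\mathrm{Id}+\Gamma)^{-1}y$. Completing the square gives
$$\log\ell(Ax,y)=\Big[\langle A^*\psi,x\rangle-\tfrac12\|\psi\|^2\Big]+\Big[I-\tfrac12\|Ax-\psi\|_\Gamma^2\Big].\tag{2}$$
At the true unknown, the first bracket is about $d/2$ and the second about $I-d/2$. The first is affine in $x$, so one vector communicates it. The second is quadratic, and a linearization of it helps only once a good approximation of $X$ is available. The next theorem shows that no other use of short messages avoids this circularity.

### 3.2 The general bound

In this subsection $Y$ may have any conditional law $\ell(AX,y)\,q(\mathrm dy)$, where $q$ is a probability measure. This includes nonlinear functions of $AX$ and non-Gaussian noise. For a measurable set $\mathcal G$ of pairs $(z,y)$ and $r>0$, define
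$$\Lambda_r=\int\sup_{z\in\mathbb R^m}\mathbb E\big[(\ell\mathbf 1_{\mathcal G})(z+rG,y)\big]\,q(\mathrm dy),\qquad G\sim\mathcal N(0,\mathrm{Id}_m).\tag{3}$$
The set $\mathcal G$ serves to discard atypical pairs. The number $\log\Lambda_r$ measures the information left in the data when $AX$ is first blurred by noise of size $r$.

**Theorem 3.1.** *For every $\eta\in(0,1)$ there are $c,\kappa>0$, depending only on $\eta$, with the following property. Let $0<r\le1-\eta$ and $M\ge1$. Suppose that $\ell\le M$ on $\mathcal G$ and that $1+\log M\le cn$. Then every split method of cost $L\le cn^2$ satisfies*
$$\mathbb P\big(\|\widehat X-X\|\le r,\ (AX,Y)\in\mathcal G\big)\le e^{\kappa(1+L/n)}\,\Lambda_r\,\nu^*(r+\eta)+e^{-cn}.$$

Thus a method that has not yet reached accuracy $r$ gains essentially no more than it would from measurements blurred at level $r$. Each $n$ bits of communication add at most $\kappa$ nats.

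**Special case of Gaussian noise.** For model (1) and $r\in(0,1]$, put $v_j=\min\{1+\lambda_j,r^{-2}\}$ and
$$I_r=\frac12\sum_j\Big(\log v_j+1-\frac{v_j}{1+\lambda_j}\Big)=\frac12\sum_j\int_0^{\lambda_j}\min\Big\{\frac1{1+s},\frac1{r^2(1+s)^2}\Big\}\,\mathrm ds .$$
This quantity decreases from $I$ at small $r$ to $I_1=d/2$. Moreover,
$$I_r\le\frac d{2r^2},\qquad I_r\le m\Big(\frac12+\log\frac1r\Big).\tag{4}$$

**Lemma 3.2.** *In model (1), suppose that $\|X\|=1$, or that $X\sim\mathcal N(0,\mathrm{Id}/n)$ with $n\ge d$. For $r\in(0,1]$ and $u\in(0,d]$ there is a set $\mathcal G$ such that*
$$\mathbb P((AX,Y)\notin\mathcal G)\le8e^{-c_0u^2/d},\qquad|\log\ell-I|\le u\ \text{ on }\mathcal G,\qquad\Lambda_r\le e^{I_r+u}.$$
*Here $c_0>0$ is an absolute constant.*

Taking $M=e^{3I}$ in Theorem 3.1, we obtain for $1+3I\le cn$ and $L\le cn^2$ that
$$\mathbb P(\|\widehat X-X\|\le r)\le e^{I_r+u+\kappa(1+L/n)}\,\nu^*(r+\eta)+8e^{-c_0u^2/d}+e^{-cn}.\tag{5}$$

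**Remark 3.3.** For an arbitrary likelihood, take $\mathcal G=\{\|z\|^2\le(1+\eta)m,\ \ell\le M\}$. On this set, every density $\mathcal N(z_0,r^2\mathrm{Id})$ is at most $r^{-m}e^{(1+\eta)m/2}$ times the standard Gaussian density. Integrating gives $\log\Lambda_r\le m\big(\frac{1+\eta}2+\log\frac1r\big)$. So a cheap method obtains a bounded number of nats per measurement, whatever the nonlinearity or the noise.

### 3.3 A sharp threshold for posterior sampling

Let $\nu$ be uniform on $K$ orthonormal vectors. Then $\mu_B$ is the empirical measure of $K$ independent draws $x_1,\dots,x_K$ from $\mathcal N(0,\mathrm{Id}/n)$. Its entropy is $h=\log K$. Define the *information gap*
$$\Delta=\min\{h,I\}-\frac d2 .$$

**Theorem 3.4.** *For every $\eta\in(0,1)$ there is $c>0$ such that the following holds in model (1) whenever $d\ge1/c$ and $n\ge(m+I+h)/c$.*

*(a) If $\Delta\le-\eta d$, there is a split method with one adjoint evaluation, cost at most $n/c$ and error at most $\eta$.*

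*(b) If $\Delta\ge\eta d$, every split method of cost at most $cn\Delta$ has error at least $1-\eta$. If also $h\le I-\eta d$, every such method satisfies $\mathbb E\,W_2^2(\widehat\mu,\mu_B^Y)\ge1-\eta$.*

*(c) For any latent law $\nu$, a single message of at most $n\big(3I+m\log_2(8m/\eta^2)\big)$ bits, sent before the data are seen, gives error at most $\eta$.*

Returning the zero vector has squared Wasserstein error about $1$, so the failure in (b) is complete. When $h\ge I/2$ and $I\ge m\log m$, the costs in (b) and (c) agree up to a factor depending only on $\eta$. In that regime, no interaction between the modules is substantially cheaper than sending the whole operator once.

## 4 Memory against online evaluations

Joint training is stronger than a split method, because the stored bits may depend on both the operator and the prior. We now show that in the worst case it gives no better trade-off.

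Consider an unknown with two blocks, $(X,B)$, distributed as in Section 2.2. This is a single fixed prior, known in full offline. The forward operator is $A\oplus\mathrm{Id}$ and the data are $(AX+\varepsilon,B)$. This is a model of structure-guided imaging, where an accurate fixed modality supplies the prior for a second modality. Choose
$$\Gamma=m^{-1}\mathrm{Id},\qquad p=\lfloor\tfrac14m\log_2m\rfloor,\qquad\nu=\text{uniform on }\{\pm p^{-1/2}\}^p .$$

**Theorem 4.1.** *There is an absolute constant $c>0$ such that the following holds for this problem when $m\ge1/c$ and $n\ge(m\log m)/c$.*

*(a) Every trained method with word size $b$ and error at most $1/2$ satisfies*
$$S+bnT\ge c\,mn\log m .$$

*(b) Let $\eta\in(0,1)$ and $b=\lceil\log_2(4m(m+1)/\eta^2)\rceil$. For every $T\in\{0,\dots,m\}$ there is a trained method with $S+bnT=bmn$ and error at most $\eta$.*

With words of $O(\log m)$ bits, a method must therefore store order $mn$ words or make order $m$ evaluations. A sufficiently small constant fraction of each is not enough.

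For a prior without the second block we have the following bound. It holds in every dimension and for exact arithmetic.

**Theorem 4.2.** *Let $\mu$ be any probability measure on the unit sphere of $\mathbb R^n$. Let $r,\eta\in(0,1]$ and $u\in(0,d]$, and put $\gamma=\log(5\sqrt{1+\max_j\lambda_j}/\eta)$. Every trained method for (1) satisfies*
$$\mathbb P(\|\widehat X-X\|\le r)\le2\exp\Big(I_r+u+\gamma(T+2)+2\sqrt{\gamma S(T+2)}\Big)\,\mu^*(r+\eta)+8e^{-c_0u^2/d}.$$

**Corollary 4.3.** *Let $n=8m$ and $\Gamma=2^{-24}\mathrm{Id}$, and let $\mu$ be uniform on $\{\pm n^{-1/2}\}^n$. For large $m$, every trained method with error at most $1/2$ satisfies $(S+m)(T+2)\ge c\,mn$, with $c>0$ absolute.*

The unconditional denoiser of this prior is a coordinatewise hyperbolic tangent. An accurate UCoS sampler nevertheless needs order $mn$ task-dependent bits. Its network has the same input dimension as the unconditional one, but it cannot have comparable size.

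## 5 Conclusion, limitations and future work

For generic operators and priors on random atoms, half the effective dimension separates the problems that one adjoint evaluation solves from those that need a large transfer of information. In the hardest regime, paying that cost once offline is optimal up to a constant. This supports the amortized design of UCoS, and it also shows that the dependence on the task cannot in general be made small.

The results have three limitations. First, the operator is random. An operator with a short description, such as a convolution with a known kernel, can simply be sent to the prior module. Second, the constants are not optimized, and $I_r$ is shown to be sharp only as $r\to1$. Third, the additive trade-off of Theorem 4.1 uses the second data block. Without it we prove only the product bound of Theorem 4.2. Whether Corollary 4.3 can be strengthened to an additive bound remains open.

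## A Gaussian measures and coverings

We use the following standard facts. For (G1)–(G3) see Vershynin (2018), and for (G5) see Bayati and Montanari (2011). Here $G$ is a standard Gaussian vector in $\mathbb R^N$.

**(G1)** For $t\in(0,1]$,
$$\mathbb P(\|G\|\le t\sqrt N)\le(te^{(1-t^2)/2})^N\le e^{-(1-t)^2N}.$$
Also $\mathbb P(\|G\|>2\sqrt N)\le e^{-N/2}$.

**(G2)** For symmetric $Q$ and an absolute constant $c_1>0$,
$$\mathbb P(|\langle G,QG\rangle-\operatorname{tr}Q|>u)\le2\exp\big(-c_1\min\{u^2/\|Q\|_F^2,\ u/\|Q\|\}\big).$$

**(G3)** For $m\le n$, all singular values of $A$ lie within $\sqrt m+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$.

**(G4)** For $D\succeq0$, any matrix $P$ and any vector $a$, completing the square gives
$$\mathbb E\exp\big(-\tfrac12\langle a+PG,D(a+PG)\rangle\big)\le\det(\mathrm{Id}+P^*DP)^{-1/2}.$$

**(G5)** Suppose that an algorithm whose other inputs are independent of $A$ adaptively evaluates $A$ on vectors spanning $V$, and $A^*$ on vectors spanning $U$. Given its inputs and the answers, $A$ is distributed as $\bar A+P_U^\perp A'P_V^\perp$. Here $\bar A$ is known and $A'$ is an independent copy of $A$.

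**Lemma A.1.** *Let $V$ be a subspace of dimension at most $k$, and let $\epsilon\in(0,1]$. The set $\{x:\|x\|\le2,\ \operatorname{dist}(x,V)\le t\}$ is covered by at most $(5/\epsilon)^k$ balls of radius $t+\epsilon$.*

*Proof.* The ball of radius $2$ in $V$ has an $\epsilon$-net of size at most $(1+4/\epsilon)^k$. Use its points as centres. ∎

## B Proofs for Section 3

### B.1 Proof of Theorem 3.1

The plan is as follows. Lemma B.1 shows that after a short conversation, the points whose expected likelihood substantially exceeds the blurred level form a set of small volume. Lemma B.2 shows that the prior gives little mass to all such sets at once. We then stop the protocol one bit before the true unknown could enter one of them. At that time its expected likelihood is still small, and it lies in a known set of small prior mass.

Fix $\epsilon=\eta/4$. Call a Borel subset of $\mathbb R^n$ *small* if its volume is at most that of a ball of radius $r+2\epsilon$. Put
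$$k=1+\Big\lfloor\frac{\epsilon n}{4\log(5/\epsilon)}\Big\rfloor .$$

**Lemma B.1.** *Let $f:\mathbb R^m\to[0,M]$ be measurable, and set $f_r=\sup_z\mathbb Ef(z+rG)$ and $\phi=f_r+Me^{-\epsilon n/4}$. If $\mathbb P(A\in\mathcal A)\ge\alpha>0$, then the set*
$$\mathcal E=\big\{x:\|x\|\le2,\ \ \mathbb E[f(Ax)\mid A\in\mathcal A]>\alpha^{-1/k}\phi\big\}$$
*is small.*

*Proof.* Suppose not, and let $\rho$ be the uniform law on $\mathcal E$. If $\dim V\le k-1$, Lemma A.1 and $r+2\epsilon\le2$ give
$$\rho\{x:\operatorname{dist}(x,V)\le r\}\le(5/\epsilon)^{k-1}\Big(\frac{r+\epsilon}{r+2\epsilon}\Big)^n\le e^{\epsilon n/4}e^{-\epsilon n/2}=e^{-\epsilon n/4}.$$

Draw $x_1,\dots,x_k$ independently from $\rho$, independently of $A$. Let $t_i$ be the distance from $x_i$ to the span of its predecessors. Given $x_1,\dots,x_i$ and $Ax_1,\dots,Ax_{i-1}$, the vector $Ax_i$ is Gaussian with covariance $t_i^2\mathrm{Id}$. If $t_i\ge r$, this law is a mixture of translates of $\mathcal N(0,r^2\mathrm{Id})$, so the conditional mean of $f(Ax_i)$ is at most $f_r$. Otherwise it is at most $M$. Averaging over $x_i$ gives
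$$\mathbb E[f(Ax_i)\mid x_j,Ax_j,\ j<i]\le\phi .$$

By Jensen's inequality and successive conditioning,
$$\alpha\Big(\int\mathbb E[f(Ax)\mid A\in\mathcal A]\,\rho(\mathrm dx)\Big)^k\le\mathbb E\Big(\int f(Ax)\,\rho(\mathrm dx)\Big)^k=\mathbb E\prod_{i=1}^kf(Ax_i)\le\phi^k .$$
The left side exceeds $\phi^k$ by the definition of $\mathcal E$, a contradiction. ∎

**Lemma B.2.** *Let $\mathcal U$ be a fixed union of at most $N$ small sets. Let $l\ge1$ be an integer and let $w\ge(5/\epsilon)^l\nu^*(r+4\epsilon)$. Then*
$$\mathbb P\big(\mu_B(\mathcal U)\ge2w\big)\le\big(Ne^{-\epsilon^2n/4}/w\big)^l .$$

*Proof.* Call $(\xi_1,\dots,\xi_l)$ *separated* if each $\xi_i$ is at distance more than $r+3\epsilon$ from the span of its predecessors. Define
$$Z(B)=\nu^{\otimes l}\{\text{separated tuples with }B\xi_i\in\mathcal U\text{ for all }i\}.$$
By Lemma A.1, the points within $r+3\epsilon$ of a subspace of dimension at most $l$ have $\nu$-mass at most $w$. Choosing the $\xi_i$ one at a time, we see that $\mu_B(\mathcal U)\ge2w$ implies $Z(B)\ge w^l$.

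Now fix a separated tuple. Given $B\xi_1,\dots,B\xi_{i-1}$, the vector $B\xi_i$ is Gaussian with covariance $t^2\mathrm{Id}/n$ for some $t>r+3\epsilon$. Among sets of a given volume, the ball centred at the mean has the largest Gaussian mass. Hence, by (G1), a small set has conditional probability at most
$$\mathbb P\Big(\|G\|\le\frac{r+2\epsilon}{r+3\epsilon}\sqrt n\Big)\le e^{-\epsilon^2n/4}.$$
It follows that $\mathbb EZ(B)\le(Ne^{-\epsilon^2n/4})^l$. Markov's inequality completes the proof. ∎

*Proof of Theorem 3.1.*

**Step 1: reductions.** By conditioning on the seed, we may assume that the method is deterministic. Let $\mathcal D=\{x:r\le\|x\|\le2\}$. By (G1),
$$\mathbb P(X\notin\mathcal D)\le e^{-\eta^2n}+e^{-n/2}.$$

Let the module that outputs $\widehat X$ also announce the nearest point of a fixed $\epsilon$-net of the ball of radius $3$. The protocol then has at most
$$L'=L+\lceil n\log_2(7/\epsilon)\rceil$$
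bits. If $X\in\mathcal D$ and $\|\widehat X-X\|\le r$, then $X$ lies in the ball of radius $r+\epsilon$ about the announced point. Denote this ball by $\mathcal O_\Pi$, where $\Pi$ is the complete transcript.

It remains to bound $\int J(y)\,q(\mathrm dy)$, where
$$J(y)=\mathbb E\int_{\mathcal D}f(Ax)\,\mathbf 1\{x\in\mathcal O_\Pi\}\,\mu_B(\mathrm dx),\qquad f=(\ell\mathbf 1_{\mathcal G})(\cdot,y).$$
In this expression $y$ is fixed, $A$ and $B$ are independent with their original laws, and $\Pi$ is the transcript on input $(A,B,y)$.

**Step 2: sets attached to the protocol tree.** Fix $y$. Each bit is a function of the preceding bits and one module's input. So the inputs that reach a node $\pi$ of the protocol tree form a product set $\mathcal A_\pi\times\mathcal B_\pi$.

Put $\alpha=2^{-L'}e^{-n}$, and call $\pi$ *thin* if $\mathbb P(A\in\mathcal A_\pi)<\alpha$. Descendants of thin nodes are thin. Since there are at most $2^{L'}$ leaves, $\mathbb P(\Pi\text{ is thin})\le e^{-n}$.

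Let $\theta=\alpha^{-1/k}\phi$, with $\phi$ as in Lemma B.1. For a node that is not thin, define
$$\beta_\pi(x)=\mathbb E[f(Ax)\mid A\in\mathcal A_\pi],\qquad\mathcal E_\pi=\{x\in\mathcal D:\beta_\pi(x)>\theta\}.$$
For a thin node put $\mathcal E_\pi=\emptyset$. Every $\mathcal E_\pi$ is small by Lemma B.1. At the root this set is empty, because $\mathbb Ef(Ax)\le f_r$ when $\|x\|\ge r$.

For an internal node with children $\pi0$ and $\pi1$, let $\mathcal W_\pi=\mathcal E_{\pi0}\cup\mathcal E_{\pi1}$. For a leaf, let $\mathcal W_\pi=\mathcal O_\pi$, and let $\mathcal U_\pi$ be the union of the sets $\mathcal W$ along the path from the root to $\pi$. Each $\mathcal U_\pi$ is a union of at most $2L'+1$ small sets, and it does not depend on $A$ or $B$.

**Step 3: stopping one bit early.** Fix $B$ and $x\in\mathcal D$. Let $\tau$ be the first visited node with $x\in\mathcal W_\tau$. Such a node exists exactly when $x\in\mathcal U_\Pi$, and in particular when $x\in\mathcal O_\Pi$.

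We have $x\notin\mathcal E_\tau$. Indeed, this set is empty at the root, and otherwise it is contained in the set $\mathcal W$ of the parent of $\tau$. Thus $\beta_\tau(x)\le\theta$ unless $\tau$ is thin.

For fixed $B$ and $x$, the event $\{\tau=\pi\}$ is either empty or equal to $\{A\in\mathcal A_\pi\}$. Therefore
$$\mathbb E_A\big[f(Ax)\mathbf 1\{\tau\text{ exists and is not thin}\}\big]=\sum_{\pi\text{ not thin}}\mathbb P_A(\tau=\pi)\,\beta_\pi(x)\le\theta\,\mathbb P_A(x\in\mathcal U_\Pi).$$
If $\tau$ is thin, then so is $\Pi$. Integrating over $x$ and $B$ gives
$$J(y)\le\theta\,\mathbb E\,\mu_B(\mathcal U_\Pi)+Me^{-n}.\tag{6}$$

**Step 4: the prior mass of $\mathcal U_\Pi$.** Put
$$a=\epsilon^2/16,\qquad l=\lceil L'/(an)\rceil,\qquad w=(5/\epsilon)^l\nu^*(r+\eta)+e^{-an}.$$
Since $n\ge1/c$ and $L\le cn^2$, we have $2L'+1\le e^{an}$ when $c$ is small. Lemma B.2 then gives, for each leaf $\pi$,
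$$\mathbb P(\mu_B(\mathcal U_\pi)\ge2w)\le e^{-2anl}\le e^{-2L'}.$$
A union bound over the leaves, together with $L'\ge n$, yields
$$\mathbb E\,\mu_B(\mathcal U_\Pi)\le2(5/\epsilon)^l\nu^*(r+\eta)+3e^{-an}.\tag{7}$$

**Step 5: conclusion.** We have $\int\theta\,q(\mathrm dy)\le\alpha^{-1/k}(\Lambda_r+Me^{-an})$ and $\Lambda_r\le M$. By the choices of $k$, $l$ and $\alpha$,
$$\Theta:=2\alpha^{-1/k}(5/\epsilon)^l\le e^{\kappa(1+L/n)}$$
for some $\kappa$ depending only on $\eta$. Combining (6), (7) and Step 1, the probability in the theorem is at most
$$\Theta\,\Lambda_r\,\nu^*(r+\eta)+7\,\Theta Me^{-an}.$$
The hypotheses give $7\Theta M\le e^{(2\kappa+3)cn}$. The last term is therefore at most $e^{-cn}$ once $c\le a/(2\kappa+4)$. ∎

### B.2 Proof of Lemma 3.2

A rotation of $\mathbb R^m$ preserves the law of $A$, so we may assume $\Gamma=\operatorname{diag}(1/\lambda_j)$. Put $\delta_j=\lambda_j/(1+\lambda_j)$, so that $\psi_j=\delta_jy_j$. Bayes' formula for a standard Gaussian $z$ gives
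$$\ell(z,y)=\prod_j\sqrt{1+\lambda_j}\,\exp\Big(\tfrac12z_j^2-\tfrac12(1+\lambda_j)(z_j-\psi_j)^2\Big).$$
For any numbers $v_j\in[1,1+\lambda_j]$, put $\omega_j=v_j/(1+\lambda_j)\in[1-\delta_j,1]$ and
$$\zeta=\frac12\sum_j\big(z_j^2-v_j(z_j-\psi_j)^2\big),\qquad\bar\zeta=\frac12\sum_j(1-\omega_j).$$

Evaluate $\zeta$ at $(AX,Y)$ and condition on $\|X\|=t$. With independent standard Gaussians $g_j,g_j'$,
$$2\zeta=\sum_j\Big(t^2g_j^2-\omega_j\big(t\sqrt{1-\delta_j}\,g_j-\sqrt{\delta_j}\,g_j'\big)^2\Big).$$
Since $0\le1-\omega_j(1-\delta_j)\le2\delta_j$, the conditional mean of $\zeta$ is within $d|t^2-1|$ of $\bar\zeta$. For $t\le2$, the $j$th block of this quadratic form has entries of size $O(\sqrt{\delta_j})$. The form thus has squared Frobenius norm $O(d)$ and operator norm $O(1)$.

Apply (G2) once to ensure $|t^2-1|\le u/(2d)$, using $n\ge d$, and once to the form. This gives
$$\mathbb P(|\zeta-\bar\zeta|>u)\le4e^{-c_0u^2/d}.$$

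Let $\mathcal G$ be the set where $|\zeta-\bar\zeta|\le u$ for two choices of $(v_j)$. The first choice is $v_j=1+\lambda_j$. It gives $\zeta=\log\ell-I$ and $\bar\zeta=0$.

The second choice is $v_j=\min\{1+\lambda_j,r^{-2}\}$. With $D=\operatorname{diag}(1+\lambda_j-v_j)$ we have $1+r^2D_{jj}=(1+\lambda_j)/v_j$. Hence
$$(\ell\mathbf 1_{\mathcal G})(z,y)\le e^{I_r+u}\det(\mathrm{Id}+r^2D)^{1/2}\exp\big(-\tfrac12\langle z-\psi,D(z-\psi)\rangle\big).\tag{8}$$
Now (G4) with $P=r\,\mathrm{Id}$ gives $\Lambda_r\le e^{I_r+u}$. ∎

### B.3 Proof of Theorem 3.4

Below, $o(1)$ denotes a quantity that tends to zero as $c\to0$ with $\eta$ fixed, uniformly in the other parameters. We take $\Gamma$ diagonal as above, write $X=x_J$ with $J$ uniform, and put $W=AA^*/n$. By (G3), $\|W-\mathrm{Id}\|=o(1)$ with probability $1-o(1)$.

**(a)** Since $I\ge d/2$, the hypothesis means $h\le d/2-\eta d$. Put $\epsilon=\eta/8$ and $g=A^*\psi$.

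Given $\|X\|=t\le2$, both $\langle\psi,AX\rangle$ and $\|\psi\|^2$ have mean $d+O(|t^2-1|d)$ and variance $O(d)$. Since $\|g\|^2=n\langle\psi,W\psi\rangle$, with probability $1-o(1)$ we have
$$\langle g,X\rangle\ge(1-\epsilon)d,\qquad\|g\|\le(1+\epsilon)\sqrt{nd}.$$

The operator module rounds $g$ to a uniformly shifted copy of the lattice $\epsilon\sqrt d\,\mathbb Z^n$, with the shift taken from the shared seed. It sends the result $\tilde g$, or a failure symbol if the norm bound on $g$ fails. Counting lattice points by volume shows that this takes $O(n\log(1/\epsilon))$ bits.

The rounding error is uniform on a centred cube of side $\epsilon\sqrt d$ and independent of $(g,X)$. So with probability $1-o(1)$,
$$\langle\tilde g,X\rangle\ge(1-2\epsilon)d,\qquad\|\tilde g\|\le(1+2\epsilon)\sqrt{nd}.$$

The prior module returns the atom maximizing $\langle\tilde g,x_j\rangle$. The atoms with $j\ne J$ are independent of $\tilde g$. Under the norm bound, the probability that one of them reaches $(1-2\epsilon)d$ is at most
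$$K\exp\Big(-\frac d2\Big(\frac{1-2\epsilon}{1+2\epsilon}\Big)^2\Big)\le e^{h-d/2+4\epsilon d}\le e^{-\eta d/2}.$$
Thus $\mathbb P(\widehat X\ne X)=o(1)$. Given $(A,B,Y)$, the pair $(\widehat X,X)$ couples $\widehat\mu$ with the posterior. The error is therefore $o(1)$.

**(b)** Put $r=1-\eta/8$ and $u=\eta d/16$, and take $\mathcal G$ from Lemma 3.2. By (4), $I_r\le d/2+\eta d/4$.

If $N$ orthonormal vectors lie in a ball of radius $t$, their variance $1-1/N$ is at most $t^2$. Hence $\nu^*(1-\eta/16)\le16/(\eta K)$. Theorem 3.1, applied with $\eta/16$ and its constants $c',\kappa$, gives
$$\mathbb P\big(\|\widehat X-X\|\le r,\ (AX,Y)\in\mathcal G\big)\le\frac{16}\eta\,e^{d/2+\eta d/4+u+\kappa(1+c\Delta)-h}+e^{-c'n}.\tag{9}$$

We next bound the posterior weight of the true atom from below. Let $\bar\ell(y)=\mathbb E[\ell(Ax_1,y)\mid A]$. This is the density with respect to $q$ of $\mathcal N(0,\Gamma+W)$, which is the law of $Y$ given $A$. Put
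$$E=(\mathrm{Id}+\Gamma)^{-1/2}(W-\mathrm{Id})(\mathrm{Id}+\Gamma)^{-1/2}.$$
When $\|W-\mathrm{Id}\|\le1/2$,
$$\mathbb E[\log\bar\ell(Y)\mid A]=\tfrac12\big(\operatorname{tr}E-\log\det(\mathrm{Id}+E)\big)\le\|E\|_F^2\le d\,\|W-\mathrm{Id}\|^2 .$$
The negative part of $\log\bar\ell(Y)$ has conditional mean at most $1$. Markov's inequality therefore gives $\bar\ell(Y)\le e^u$ with probability $1-o(1)$.

Given $(A,J,X,Y)$, the sum $\sum_{j\ne J}\ell(Ax_j,Y)$ has mean at most $K\bar\ell(Y)$. So it is at most $e^{h+2u}$ with probability $1-o(1)$. Since $\ell\ge e^{I-u}$ on $\mathcal G$, with probability $1-o(1)$ we have
$$\mu_B^Y(\{X\})\ge\frac1{1+e^{h-I+3u}}\ge\omega:=\tfrac12e^{\min\{h,I\}-h-3u}.\tag{10}$$

Let $\mathcal H$ be the set of atoms $x$ with $(Ax,Y)\in\mathcal G$ and $\mu_B^Y(\{x\})\ge\omega$. By (10),
$$\mathbb E\,\mu_B^Y(\mathcal H)=\mathbb P(X\in\mathcal H)=1-o(1).$$
The vectors $X$ and $\widehat X$ are independent given $(A,B,Y)$. Hence the left side of (9) is at least $\omega\,\mathbb E\,\widehat\mu(\mathcal H)$. Using $\eta d/4+4u\le\Delta/2$, we obtain
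$$\mathbb E\,\widehat\mu(\mathcal H)\le\frac{32}\eta\,e^{-\Delta/2+\kappa(1+c\Delta)}+2e^{h+3u-c'n}=o(1).$$
So the error is $1-o(1)$.

Suppose finally that $h\le I-\eta d$. The first inequality in (10) shows that the posterior gives $X$ mass $1-o(1)$, with probability $1-o(1)$. By (9), $\|\widehat X-X\|>r$ with probability $1-o(1)$. Every coupling of $\widehat\mu$ and $\mu_B^Y$ therefore moves expected mass $1-o(1)$ over a distance of at least $r$. Since $r^2\ge1-\eta/4$, the Wasserstein bound follows.

**(c)** Divide $[-2^{b/2},2^{b/2}]$ into $2^b$ equal cells and round to the nearest midpoint. For a standard Gaussian, the mean squared error is at most $2^{-b}+3\cdot2^{-b}$. The second term bounds the tails through the fourth moment.

Round row $j$ of $A$ in this way, with $b_j=\lceil\log_2(4m(1+\lambda_j)/\eta^2)\rceil$, and send the resulting matrix $\tilde A$. The length $n\sum_jb_j$ is within the stated bound, and
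$$\mathbb E\|(A-\tilde A)X\|_\Gamma^2\le4\sum_j\lambda_j2^{-b_j}\le\eta^2 .$$

The prior module samples from the posterior for $\tilde A$. Given $(A,B)$, compare the joint laws of $(X,Y)$ under $A$ and under $\tilde A$. Their relative entropy has mean at most $\eta^2/2$. By Pinsker's inequality, their total variation distance has mean at most $\eta/2$. The expected distance between the posteriors is at most twice the distance between the joint laws, which proves the claim. ∎

## C Proofs for Section 4

**Lemma C.1.** *(i) If $\nu$ is uniform on $\{\pm p^{-1/2}\}^p$, then $\nu^*(0.7)\le e^{-p/4}$.*

*(ii) Let $\Gamma=\lambda^{-1}\mathrm{Id}$, and let the prior be independent of $A$ with at most $2^p$ atoms. Then every method with error at most $1/2$ satisfies*
$$\mathbb P(\|\widehat X-X\|\le\tfrac12)\ge\tfrac12-2^p(64e/\lambda)^{m/2}-2e^{-m/2}.$$

*Proof.* (i) If $\|\xi\|=1$ and $\|\xi-z\|\le0.7$, then $\langle\xi,z/\|z\|\rangle\ge\sqrt{0.51}$. Hoeffding's inequality bounds the mass of this event by $e^{-0.51p/2}$.

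(ii) Let $X'$ be a posterior draw, conditionally independent of $X$. The triples $(A,Y,X')$ and $(A,Y,X)$ have the same law. By (G1), both residuals have norm at most $2\sqrt{m/\lambda}$, except with probability $2e^{-m/2}$. In that case $\|A(X-X')\|\le4\sqrt{m/\lambda}$.

For a fixed atom $x$ with $\|X-x\|>1/2$, (G1) gives
$$\mathbb P\big(\|A(X-x)\|\le4\sqrt{m/\lambda}\big)\le(64e/\lambda)^{m/2}.$$
A union bound over the atoms now controls $\mathbb P(\|X'-X\|>1/2)$. Replacing $X'$ by $\widehat X$ changes this probability by at most the error. ∎

*Proof of Theorem 4.1.* (a) The posterior of the first block is $\mu_B^Y$. The stored bits are independent of the realization of $B$, since $B$ is part of the unknown.

A trained method is therefore a split method. The operator module sends the $S$ stored bits and answers evaluations, while the prior module runs the online phase. The cost is
$$L\le S+T(1+b(m+n))\le S+3bnT .$$

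By Lemma C.1(ii) and $2^p\le m^{m/4}$, we have $\mathbb P(\|\widehat X-X\|\le1/2)\ge0.4$ for large $m$. Let $c',\kappa$ be the constants of Theorem 3.1 for $\eta=1/5$. If $L>c'n^2$, the claim follows from $n\ge m\log m$.

Otherwise apply (5) with $r=1/2$ and $u=d$. Here $m/2\le d\le m$, and $I_{1/2}\le1.2m$ by (4). For small $c$ we obtain
$$0.3\le\exp\big(2.2m+\kappa(1+L/n)-p/4\big).$$
Since $p$ is of order $m\log m$, this forces $L$ to be at least a constant times $mn\log m$.

(b) Use the rounding of Theorem 3.4(c), for which every $b_j$ equals $b$. Store $m-T$ rounded rows. Obtain the other $T$ online by applying $A^*$ to coordinate vectors. ∎

*Proof of Theorem 4.2.* Condition on the seed and take $\mathcal G$ from Lemma 3.2. Call a run *successful* if $\|\widehat X-X\|\le r$ and $(AX,Y)\in\mathcal G$. Append the evaluation $A\widehat X$ to the online phase. Success then implies $\operatorname{dist}(X,V)\le r$, where $V$ is the span of all forward arguments.

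Fix a value $\sigma$ of the stored string, an integer $k\ge1$, and $l=k(T+2)$.

**One run after an arbitrary history.** Condition on a history as in (G5) with at most $l-T-1$ evaluations. Run the online phase with string $\sigma$ on a fresh pair $(X,Y)$. Let the spans $U$ and $V$ include the history. By Lemma A.1, at all times
$$\mu\{x:\operatorname{dist}(x,V)\le r\}\le w:=(5/\eta)^l\mu^*(r+\eta).$$
In particular, the unknowns that are within $r$ of $V$ at the start contribute at most $w$ to the success probability.

The contribution of the other unknowns is at most
$$\iint\mathbb E\big[(\ell\mathbf 1_{\mathcal G})(Ax,y)\,\mathbf 1\{\operatorname{dist}(x,V_{\rm end})\le r<\operatorname{dist}(x,V_{\rm start})\}\big]\,\mu(\mathrm dx)\,q(\mathrm dy),$$
where the method runs on the fixed datum $y$.

As long as $\operatorname{dist}(x,V)>r$, the facts (G5), (8) and (G4) bound the conditional mean of $(\ell\mathbf 1_{\mathcal G})(Ax,y)$, given the answers so far, by
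$$e^{I_r+u}\Big(\frac{\det(\mathrm{Id}+r^2D)}{\det(\mathrm{Id}+r^2P_U^\perp DP_U^\perp)}\Big)^{1/2}\le\theta:=e^{I_r+u}\big(1+\max_j\lambda_j\big)^{l/2}.$$
The last step is Cauchy interlacing with $\dim U\le l$.

Stop just before the evaluation that first makes $\operatorname{dist}(x,V)\le r$. This is a stopping time, because an argument is chosen before its answer is seen. The double integral is therefore at most $\theta w$. The conditional probability of success is thus at most
$$\varpi:=2\theta w=2e^{I_r+u+\gamma l}\mu^*(r+\eta).$$

**Many runs.** Let $P_\sigma(A)$ be the success probability given $A$. Perform $k$ independent runs with the same $A$ and $\sigma$. Each run can be generated with at most $T+2$ evaluations, one of which produces its data. Its success is determined by the resulting history. Successive conditioning gives $\mathbb E\,P_\sigma(A)^k\le\varpi^k$.

For the string $\sigma(A)$ chosen offline, it follows that
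$$\mathbb E\,P_{\sigma(A)}(A)\le\Big(\sum_\sigma\mathbb E\,P_\sigma(A)^k\Big)^{1/k}\le2^{S/k}\varpi .$$
Take $k=\max\{1,\lceil\sqrt{S/(\gamma(T+2))}\,\rceil\}$ and add $\mathbb P((AX,Y)\notin\mathcal G)$. ∎

*Proof of Corollary 4.3.* Here $2^{8m}(64e/2^{24})^{m/2}=(e/4)^{m/2}$. So Lemma C.1(ii) gives $\mathbb P(\|\widehat X-X\|\le1/2)\ge0.4$ for large $m$.

Apply Theorem 4.2 with $r=1/2$, $\eta=1/5$ and $u=d/10$. Since $I_{1/2}+u\le1.3m$ and $\mu^*(0.7)\le e^{-2m}$,
$$\gamma(T+2)+2\sqrt{\gamma S(T+2)}\ge0.7m-O(1).$$
The constant $\gamma$ is absolute. Hence either $T+2$ is at least a constant times $m$, or $S(T+2)$ is at least a constant times $m^2$. ∎
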